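# The Optimal Trade-off Between Accuracy and Speed: Signed Designs for Subgraph Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network with $n$ nodes and edge density $\rho$, the fast multiplier bootstrap of Lin, Lunde and Sarkar examines at least of order $n/\rho^s$ node subsets to reach $\sqrt n$-consistency for a motif with $s$ edges. We ask how much of this cost is necessary. After a start-up cost polynomial in $1/\rho$, the answer does not depend on the motif: the optimal relative mean squared error in time $t$ is of order $1/n+1/(t\rho)$. Under an explicit sparsity condition, $\sqrt n$-consistency therefore costs $\Theta(n/\rho)$, as it does for the edge count. Our estimator gives some subgraphs negative weight. We prove that nonnegative weights cannot attain this rate for any motif with a cycle, and that for cliques they lose an unbounded power of $\rho$. We also give a multiplier bootstrap that remains valid at the computational phase transition.

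## 1 Introduction

Frequencies of small subgraphs serve as the moments of a network (Bickel et al., 2011). Computing them exactly is expensive, so in large networks they are approximated by sampling, and the error of the approximation enters every confidence interval.

Lin et al. (2020) quantified this trade-off in the sparse graphon model. Their approximate linear bootstrap draws $N$ permutations per node and examines $t\asymp Nn^2$ subsets. For a motif with $s$ edges, its relative variance is of order
$$\frac1n+\frac1{t\rho^s}.$$
Thus one effective observation costs $\rho^{-s}$. Better sampling schemes reduce this price, but one would still expect it to grow with the motif, since finding even one $r$-clique takes $\rho^{-\Omega(r)}$ lookups in the adjacency matrix (Conlon et al., 2018). What is the true price, and how does it depend on the motif?

Our main contribution is to show that the price is $1/\rho$ for every connected motif. The motif affects only the constants and an additive start-up cost. For an explicit exponent $\nu\le s$, and $n\gtrsim\rho^{-\nu}$, we approximate the count to relative error $\varepsilon$ in expected time
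$$O\{\rho^{-1}(\varepsilon^{-2}+\rho^{-\nu})\}.$$
There are no logarithmic factors. The resulting risk, $1/n+1/(t\rho)$, is minimax optimal among all adaptive algorithms that read $t$ entries of the adjacency matrix.

Our second contribution shows that existing sampling schemes cannot be tuned to this rate. Copies of a motif with a cycle can be found cheaply only if they share a few nodes, and the latent positions of those nodes then dominate the variance. We turn this into a lower bound for every incomplete count with nonnegative weights, however cleverly it is evaluated. Our estimator escapes the bound by using the shared nodes with both signs, so that their terms in the Hoeffding decomposition cancel exactly.

The table compares the costs of $\sqrt n$-consistency.

| Motif | Subsets examined by Lin et al. | Lower bound for nonnegative weights | Signed design | Range for the signed design |
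|---|---|---|---|---|
| Tree | $n\rho^{-s}$ | $n/\rho$ | $n/\rho$ | $\rho\gg n^{-1}$ |
| Triangle | $n\rho^{-3}$ | $n\rho^{-3/2}$ | $n/\rho$ | $\rho\gg n^{-1/3}$ |
| Four-cycle | $n\rho^{-4}$ | $n\rho^{-4/3}$ | $n/\rho$ | $\rho\gg n^{-1/2}$ |
| $r$-clique | $n\rho^{-r(r-1)/2}$ | $n\rho^{-(\lceil r/2\rceil+1)/2}$ | $n/\rho$ | $\rho\gg n^{-2/(r(r-1))}$ |

Finally, we pair the estimator with a multiplier bootstrap. It is valid when the randomization variance and the sampling variance are comparable, a case excluded by Lin et al. For trees and cycles, it gives efficient intervals throughout their sparsity range.

Section 2 discusses related work. Section 3 introduces the model and signed designs, and Section 4 constructs the designs. Section 5 states the main results. All proofs are in the Supplement.

## 2 Related work

Incomplete U-statistics go back to Blom (1976). Chen and Kato (2019) developed their Gaussian and bootstrap approximations, including at the critical budget. For networks, sampled counts were studied by Bhattacharyya and Bickel (2015), Gao and Lafferty (2017) and Lin et al. (2020). The closest later work is Shao et al. (2023), which gives higher-order accurate inference for data-oblivious designs and constructs designs of optimal variance for a given number of subsets. All of these estimators have nonnegative weights. Klusowski and Wu (2018) showed that weights of both signs can improve on the Horvitz–Thompson estimator under neighborhood sampling of a fixed graph. Their sampling scheme is prescribed, and their cost is the sampling fraction.

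For worst-case graphs, the sublinear algorithms of Eden et al. (2017) and Assadi et al. (2019) count $r$-cliques at our densities in time $\rho^{-r(r-2)/2}$ *multiplied* by a factor depending on $\varepsilon$. Assadi and Nguyen (2022) show that the product form is necessary for triangles in the worst case. For a certification problem on random graphs, Marcussen et al. (2025) obtain an exponent proportional to the maximum degree of the motif. Given adjacency lists, wedge sampling (Seshadhri et al., 2013) already achieves price $1/\rho$ for triangles. Our algorithm needs no lists and achieves that price for every motif.

We borrow several techniques. Telescoping corrections with common random numbers come from multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016). Our enumeration is a variant of the generic join (Ngo et al., 2013). Encoding a clique by the lookups that reveal it follows Feige et al. (2018) and Conlon et al. (2018). Resampling estimates from disjoint groups follows Chen and Peng (2021). The new ingredient is a design that cancels all large Hoeffding terms and can also be searched quickly.

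## 3 Problem setup and notation

### 3.1 The sparse graphon model

Let $X_i$ and $\eta_{ij}=\eta_{ji}$ be independent uniform variables on $[0,1]$. For $i\ne j$, set
$$A_{ij}=\mathbb 1\{\eta_{ij}\le\rho\,w(X_i,X_j)\},$$
where $w$ is symmetric, $0\le w\le C$ and $\iint w=1$. We assume that $\rho=\rho_n$ is below a sufficiently small constant.

Time is measured on a random access machine on which reading one entry $A_{ij}$, called a *lookup*, has unit cost. Our algorithms do not know $w$. They are given a power of two $k$ with $1\le k\rho\le4$, so $\rho$ need only be known within a factor of two.

### 3.2 Count functionals

Let $R$ be a connected graph on $[r]=\{1,\dots,r\}$, with $r\ge3$ and $s$ edges. We call its vertices *roles*, and write $e(U)$ for the number of its edges inside $U\subseteq[r]$. Implicit constants depend only on $R$, $C$ and the constant in Assumption 1 below.

Following Lin et al., put $H(A_S)=\mathbb 1(A_S\cong R)$ and
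$$\hat T_n=\binom nr^{-1}\sum_{|S|=r}H(A_S),\qquad \theta_n=E\hat T_n,$$
$$\tau_n^2=\operatorname{var}E\{H(A_{[r]})\mid X_1\},\qquad\sigma_n^2=r^2\tau_n^2/n.$$

The Hoeffding (1948) decomposition writes $H(A_S)-\theta_n$ as a sum of orthogonal terms indexed by nonempty subsets of $S$. Each term depends only on the variables $X_i,\eta_{ij}$ within its subset. Let $\zeta_u$ be the variance of a term on $u$ nodes, so that $\zeta_1=\tau_n^2$. The count on $j$ nodes, at the same $\rho$, has variance
$$v_j=\sum_{u=1}^r\binom ru^2\binom ju^{-1}\zeta_u.\tag{1}$$

We also use an ordered kernel. For a tuple $x$ of $r$ distinct nodes, let
$$f(x)=\alpha\,\mathbb 1\{A_{x_ax_b}=R_{ab}\text{ for all }a\ne b\},\qquad\alpha=r!/|\mathrm{Aut}(R)|.$$
The average of $f$ over the orderings of $S$ is $H(A_S)$.

### 3.3 Preliminaries of the proposed designs

A *layout* describes a family of tuples. It has finitely many variables, called *digits*, each with a finite range. Each role $a$ *reads* a set $D_a$ of digits, and has an array with one slot for each joint value of those digits. Different roles use different arrays.

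Once the slots hold distinct nodes, a value $z$ of all the digits selects one node $x_a(z)$ for each role. The *value* of the layout is the average of $f(x(z))$ over $z$.

Let $\Omega_U$ be the set of joint values of the digits in $\bigcup_{a\in U}D_a$, and define
$$\Lambda(U)=|\Omega_U|\,k^{-e(U)},\qquad\Lambda(\emptyset)=1.$$
Up to a constant, $\Lambda(U)$ bounds the expected number of partial copies on the roles $U$. Large values make the variance small, while small values make the search fast. Two layouts *agree on $U$* if every role in $U$ has the same array and reads the same digits in both.

A *signed design* is a list of at most $2r$ layouts, which may share arrays, with coefficients in $[-r,r]$ that sum to one. It has *effective size* $m$ if the following hold.

- **(D1)** The total number $q$ of slots is at most $r^2m$.
- **(D2)** In every layout, $\Lambda(U)\ge1$ for all $U$.
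- **(D3)** For each nonempty $U$, partition the layouts into classes that agree on $U$. In each class, either $\Lambda(U)\ge m$ or the coefficients sum to zero.

A *run* fills the slots with the first $q$ nodes of a random permutation. It returns the corresponding linear combination $Y$ of the values of the layouts.

**Lemma 1.** *For a design of effective size $m$ and $n\ge q$,*
$$E(Y\mid A)=\hat T_n,\qquad\|Y-\theta_n\|_4\lesssim\rho^sm^{-1/2}.$$

## 4 Proposed algorithms

### 4.1 Designs for trees and cycles

For a tree, one layout suffices. Each role reads its own digit, with range $[k]$.

For a cycle, number the roles cyclically. Call a power of two $d$ *admissible* if $d^{r-2}\le k\le d^{r-1}$. Put $b=kd$ and $J=d^r/b$. Both are powers of two, and $1\le J\le b$.

In the layout $L_0$, role $a$ has a *core* array of $b$ slots and reads two digits, $u_a\in[J]$ and $u'_a\in[b/J]$. The layout $L_a$ differs from $L_0$ only in role $a$, which has a new array of $d^r$ slots and reads $u_a,u'_a,u_{a+1}$. The design is
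$$L_1+\dots+L_r-(r-1)L_0.\tag{2}$$

For triangles we may take $d=k$. Every triangle found then uses at least two of the $3k^2$ core nodes. Each core node has total weight zero, and the relative variance is of order $k^{-3}$.

### 4.2 A design for general motifs

For denser motifs, pairs and larger sets of shared nodes must cancel as well. Number the roles greedily so that, for every $j$,
$$j\text{ has maximum degree in the subgraph of }R\text{ induced on }\{j,\dots,r\}.\tag{3}$$

Each edge $ab$ has two digits, $(a,b)$ and $(b,a)$, both with range $[k]$. The *own digits* of role $a$ are $O_a=\{(a,b):b\sim a\}$. Each role $a<r$ has one *hub array*, indexed by $O_a$.

For $j\in[r]$, let $\prec_j$ order the roles as follows: first $1,\dots,j$, then the remaining non-neighbors of $j$, and then the remaining neighbors of $j$. For an edge $bc$ with $b\prec_jc$, call $(b,c)$ its *early* digit and $(c,b)$ its *late* digit. Let $B_{j,a}$ be the set of early digits of edges not containing $a$.

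The layout $L_j^+$ is defined by the following table.

| Role | Array | Digits read |
|---|---|---|
| $a<j$ | its hub array | $O_a$ |
| $a=j$ | a new array | $O_j\cup B_{j,j}$ |
| $a>j$ | a new array | $O_a\cup(B_{j,a}\setminus O_j)$ |

For $j<r$, the layout $L_j^-$ has the same arrays and digits as $L_j^+$, except that role $j$ uses its hub array and reads only $O_j$. The design is
$$L_r^++\sum_{j=1}^{r-1}(L_j^+-L_j^-).\tag{4}$$
The $j$th difference corrects the error made by restricting role $j$ to its hubs.

**Proposition 2.**

*(a) The tree design has effective size $k$, and a run takes expected time $O(k^2)$.*

*(b) Design (2) has effective size $d^r$, and a run takes expected time $O(k^2d^2)$.*

*(c) Design (4) has effective size $k^s$, and a run takes expected time $O(k^{s+1})$.*

The *standard design* is (a) for trees, (b) with the largest admissible $d$ for cycles, and (c) otherwise. It has effective size $m\asymp\rho^{-\nu}$ and costs $O(m/\rho)$ per run, where
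$$\nu=\begin{cases}1&R\text{ is a tree},\\ r/(r-2)&R\text{ is a cycle},\\ s&\text{otherwise}.\end{cases}$$

### 4.3 Estimator and multiplier bootstrap

Take $G$ disjoint groups of $n'=\lfloor n/G\rfloor\ge q$ nodes. Perform $N$ independent runs within each group, and let $Z_i$ be their average in group $i$. Define
$$\tilde T_n=\frac1G\sum_{i=1}^GZ_i,\qquad\tilde T_n^*=\tilde T_n+\frac1G\sum_{i=1}^G(\xi_i-1)(Z_i-\tilde T_n).$$
The multipliers $\xi_i$ are i.i.d. from a fixed law with mean one, variance one and finite third absolute moment. Each bootstrap replicate costs $O(G)$.

## 5 Main results

### 5.1 The optimal trade-off

**Theorem 3.** *Let $n\ge K\rho^{-\nu}$ for a sufficiently large constant $K$, and let $t\ge\rho^{-\nu-1}$. Use the standard design with $G=1$ and $N=\lceil t\rho/m\rceil$. Then $\tilde T_n$ is computed in expected time $O(t)$, it satisfies $E(\tilde T_n\mid A)=\hat T_n$, and*
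$$\frac{E(\tilde T_n-\hat T_n)^2}{\rho^{2s}}\lesssim\frac1{t\rho},\qquad\frac{E(\tilde T_n-\theta_n)^2}{\rho^{2s}}\lesssim\frac1n+\frac1{t\rho}.$$

The matching lower bound allows the algorithm to know $\rho$, to choose its lookups adaptively, and to compute without limit between lookups.

**Theorem 4.** *Let $\mathcal W$ be the class of graphons in Section 3.1 with $C=3$, and let $t\ge1/\rho$.*

*(a) If an algorithm makes at most $t$ lookups in expectation for each $w\in\mathcal W$, its output $\check T$ satisfies*
$$\sup_{w\in\mathcal W}\frac{E(\check T-\theta_n)^2}{\rho^{2s}}\gtrsim\frac1n+\frac1{t\rho}.$$

*(b) Suppose $R$ contains a cycle and $t\le c_0\rho\sqrt n$ for a small constant $c_0$. Then the bound also holds when each query may instead request a uniformly random neighbor of a chosen node.*

**Remark 1.** Part (b) shows that, in a sufficiently large network, neighbor sampling does not lower the price of a motif with a cycle. We claim no lower bound for unrestricted access to adjacency lists and degrees.

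### 5.2 Results on nonnegative weights

The remaining results use the non-degeneracy condition of Lin et al.

**Assumption 1.** $\tau_n\ge c\rho^s$ for a constant $c>0$.

An *incomplete count* is a statistic $\check T=\sum_S\beta_SH(A_S)$ whose weights are independent of the network and satisfy $E\sum_S\beta_S=1$. An algorithm *evaluates* it if it looks up all edges of every copy of $R$ with nonzero weight. The algorithm may discard the other subsets by any adaptive search.

**Theorem 5.** *Suppose Assumption 1 holds and $R$ contains a cycle. Let $g$ be its girth, let $\kappa$ be its clique number, and put*
$$\gamma=\max\left\{\frac g{g-1},\ \frac{\lceil\kappa/2\rceil+1}2\right\}>1.$$
*Every incomplete count with nonnegative weights that is evaluated with at most $t$ expected lookups satisfies*
$$\operatorname{var}(\check T)/\rho^{2s}\gtrsim1/(t\rho^\gamma).$$

**Remark 2.** Our estimator is an incomplete count, and it is evaluated in this sense. The only hypothesis it violates is nonnegativity. At equal cost, its randomization variance lies below this bound by a factor of order $\rho^{\gamma-1}$.

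### 5.3 Theoretical guarantees for the bootstrap

Write $P^*$ for probability over the multipliers alone.

**Theorem 6.** *Suppose Assumption 1 holds. Use any design of effective size $m$, any $N\ge1$, and $G\to\infty$ with $G\le n/q$. Then*
$$\sup_u\left|P^*(\tilde T_n^*-\tilde T_n\le u)-P(\tilde T_n-\theta_n\le u)\right|=O_P(G^{-1/2}).$$
*Moreover, $\tilde T_n$ is asymptotically normal, and*
$$\frac{\operatorname{var}(\tilde T_n)}{\sigma_n^2}=1+O\left(\frac{Gm}n+\frac n{GNm}\right).$$

**Remark 3.** The phase transition now occurs at $GNm\asymp n$. The same bootstrap formula applies below, at and above it.

Call a confidence interval *efficient* if it has asymptotically exact coverage and the same asymptotic length as the normal interval based on $\sigma_n$.

**Corollary 7.** *Suppose Assumption 1 holds, and let $\omega_n\to\infty$ arbitrarily slowly. Efficient bootstrap intervals are obtained with expected precomputation time*

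*(a) $O(\omega_nn/\rho)$ for any $R$, if $n\rho^\nu\to\infty$;*

*(b) $O\{\omega_n(n/\rho+n^{2/r}/\rho^2)\}$ for a cycle, if $n^{r-1}\rho^r\to\infty$.*

## 6 Conclusion

Past a start-up cost, every connected motif has the same optimal trade-off between accuracy and time as the edge count. Signed designs attain it, and for motifs with a cycle, incomplete counts with nonnegative weights do not.

We have not shown that the start-up exponent $\nu$ is optimal, and the best trade-off when $n\rho^\nu\to0$ remains open. Our bootstrap guarantee is first-order. The constants grow with the motif, and we have not studied finite-sample performance numerically.

---

# Supplementary Material

## S1 Proof of Lemma 1

Each tuple $x(z)$ is uniform among tuples of distinct nodes, and the coefficients sum to one. Hence $E(Y\mid A)=\hat T_n$. For the moment bound, fix the contents of the slots.

For $W\subseteq[r]$, let $f_W(x)$ be the conditional expectation of $f(x)$ given $X_{x_a}$ and $\eta_{x_ax_b}$ for $a,b\in W$. Since $w\le C$,
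$$0\le f_W(x)\lesssim\rho^{s-e(W)}\prod_{ab\in E(R):\,a,b\in W}A_{x_ax_b}.\tag{S.1}$$
Put $f_U^\circ=\sum_{W\subseteq U}(-1)^{|U\setminus W|}f_W$, so that $f-\theta_n=\sum_{U\ne\emptyset}f_U^\circ$. Integrating out all variables attached to the node $x_a$ sends $f_W$ to $f_{W\setminus\{a\}}$. It therefore sends $f_U^\circ$ to zero when $a\in U$.

For a layout, let $S_U$ be the average of $f_U^\circ(x(z))$ over $z\in\Omega_U$. Layouts that agree on $U$ have the same $S_U$. By (D3), $Y-\theta_n$ is a linear combination, with bounded coefficients, of boundedly many terms $S_U$ with $\Lambda(U)\ge m$. It suffices to prove
$$ES_U^4\lesssim\rho^{4s}\Lambda(U)^{-2}.\tag{S.2}$$

Let $z^1,\dots,z^4$ be independent and uniform on $\Omega_U$. Then $ES_U^4=E\prod_lf_U^\circ(x(z^l))$. Define
$$W_l=\{a\in U:x_a(z^l)=x_a(z^{l'})\text{ for some }l'<l\}.$$
Given the $z^l$, the expectation vanishes if some node occurs in only one factor. In every remaining case, $W_4=U$. Each role then uses at most two distinct nodes, so also $W_2\cup W_3=U$.

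Expand each factor into terms $f_{W'_l}$ with $W'_l\subseteq U$, and apply (S.1). In the $l$th factor, an edge not inside $W_l$ involves a node absent from the earlier factors. The product thus contains at least $\sum_l\{e(W'_l)-e(W_l)\}$ distinct entries of $A$. Its expectation is at most a constant times
$$\rho^{4s}k^{e(W_2)+e(W_3)+e(W_4)}.$$

Given the earlier tuples, a repeated role has at most three possible values for its digits. The probability of specified sets $W_2,W_3,W_4$ is therefore at most $\prod_{l=2}^43^r/|\Omega_{W_l}|$. Hence
$$ES_U^4\lesssim\rho^{4s}\sum_{W_2\cup W_3=U}\{\Lambda(W_2)\Lambda(W_3)\Lambda(U)\}^{-1}.$$

The function $W\mapsto\log|\Omega_W|$ is submodular, because it is a weighted count of the digits read by $W$. The function $e$ is supermodular. Using (D2),
$$\Lambda(W_2)\Lambda(W_3)\ge\Lambda(U)\Lambda(W_2\cap W_3)\ge\Lambda(U).$$
This proves (S.2). ∎

## S2 Proof of Proposition 2

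A partial shuffle, stored in a hash table, fills the slots in expected time $O(q)$. To compute the value of a layout, it suffices to list the tuples in which all $s$ edges are present and evaluate $f$ on them.

### S2.1 Trees

We have $q=rk$, and $\Lambda(U)=k^{|U|-e(U)}\ge k$ for nonempty $U$. This gives (D1)–(D3).

Order the roles so that each one after the first has exactly one earlier neighbor. Each initial segment has $O(k)$ partial copies in expectation. Extending each partial copy by trying all $k$ nodes of the next array costs $O(k^2)$ in total.

### S2.2 Cycles

Put $m=d^r$. Then $q=rb+rm\le2rm$, and every layout has $|\Omega_U|\ge b^{|U|}$. For $2\le|U|<r$, we have $e(U)\le|U|-1$, so
$$\Lambda(U)\ge kd^{|U|}\ge kd^2\ge m.$$
Also $\Lambda([r])=m$, and $\Lambda(\{a\})\ge b$. For $U=\{a\}$, the layout $L_a$ has $\Lambda(U)=bJ=m$. All other layouts agree on $U$, and their coefficients sum to zero. This gives (D1)–(D3).

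Look up all pairs between consecutive core arrays and store the resulting adjacency lists. This costs $O(b^2)$.

In $L_a$, look up the $|\Omega_{\{a,a+1\}}|=b^2$ pairs for roles $a,a+1$. Extend each edge found along the stored lists, through roles $a+2,\dots,a-1$. For $2\le i\le r$, the expected number of resulting paths on $i$ nodes is $O(b^i\rho^{i-1})=O(kd^i)$. This is $O(b^2)$, since $d^{r-2}\le k$. Evaluate $f$ on each path with $r$ nodes. The layout $L_0$ is handled in the same way.

### S2.3 General motifs

Each role reads at most one digit of each edge, so each array has at most $k^s$ slots. There are $r-1+r(r+1)/2\le r^2$ arrays. This gives (D1).

Say that $U$ *sees* an edge if its roles read at least one of the edge's digits. Say that $U$ *doubles* an edge if its roles read both digits and the edge is not inside $U$. Both digits of an edge inside $U$ are always read. Therefore
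$$\log_k\Lambda(U)=\#\{\text{edges seen by }U\}+\#\{\text{edges doubled by }U\}.\tag{S.3}$$
This gives (D2).

**Cancellation.** Fix a nonempty $U$, and let $u=\max U$. Every layout falls into one of four cases.

1. If $j<r$ and $j\notin U$, then $L_j^+$ and $L_j^-$ agree on $U$.
2. If $j\in U$, then role $j$ sees every edge in $L_j^+$.
3. If $j\in U$ and $j<u$, consider $L_j^-$. Role $u$ sees every edge not containing $j$, and role $j$ sees the others.
4. If $u<r$, the two layouts left are $L_u^-$ and $L_r^+$. Both use hub arrays for all roles in $U$, so they agree on $U$.

In cases 2 and 3, (S.3) gives $\Lambda(U)\ge k^s$. Cases 1 and 4 pair the other layouts with opposite signs. This gives (D3).

**Search order.** Fix $L_j^+$ or $L_j^-$. Take the order $\prec_j$ and move role $j$ to the end. Let $V_i$ be the set of the first $i$ roles in this new order. We claim that
$$\Lambda(V_i\cup\{a\})\le k^s\qquad(0\le i<r,\ a\notin V_i).\tag{S.4}$$

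Write $U=V_i\cup\{a\}$. For an edge $bc$ with $b\prec_jc$, only $c$ reads the late digit. So if $U$ doubles this edge, then $c\in U$, $b\notin U$, and a role in $U\setminus\{c\}$ reads $(b,c)$.

*Case $i<j$.* Here $V_i$ is an initial segment of $\prec_j$, so a doubled edge must have $c=a$. But the roles in $V_i$ read only their own digits, so none reads $(b,c)$. No edge is doubled, and (S.4) follows from (S.3).

*Case $i\ge j$ and $a=j$.* Here $U$ is itself an initial segment of $\prec_j$. Again no edge is doubled.

*Case $i\ge j$ and $a\ne j$.* Let $W=[r]\setminus(U\cup\{j\})$, and let $\deg_W$ count neighbors in $W$. No role in $U$ reads a digit of $O_j$, so a doubled edge has $b\in W$. Since $V_i\cup\{j\}$ is an initial segment of $\prec_j$, it also has $c=a$. On the other hand, no edge from $j$ to $W$ is seen. Thus
$$\log_k\Lambda(U)\le s-\deg_W(j)+\deg_W(a).$$
If $V_i$ contains a neighbor of $j$ larger than $j$, then every role in $W$ is adjacent to $j$. In that case $\deg_W(j)=|W|\ge\deg_W(a)$. Otherwise, let $\Delta$ be the degree of $j$ within $\{j,\dots,r\}$. By (3),
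$$\deg_W(j)=\Delta-\mathbb 1(a\sim j)\ge\deg_W(a).$$
This proves (S.4).

**Enumeration.** Let $\mathcal L(U)$ list the $z\in\Omega_U$ for which all edges of $R$ inside $U$ are present. Its expected length is $O(\Lambda(U))$. We compute all lists $\mathcal L(V_i\cup\{a\})$ by induction on $i$. For $i=0$, they are the full sets $\Omega_{\{a\}}$.

Write $V_i=V_{i-1}\cup\{v\}$. Radix sort $\mathcal L(V_{i-1}\cup\{v\})$ and $\mathcal L(V_{i-1}\cup\{a\})$ by their common digits, and form all matching pairs. The time is linear in $k$, the lengths of the lists and the number of pairs.

The matching pairs are exactly the $z\in\Omega_{V_i\cup\{a\}}$ for which all required edges, except possibly $va$, are present. By (S.4), their expected number is
$$O\{k\Lambda(V_i\cup\{a\})\}=O(k^{s+1}).$$
At most one lookup per pair now gives $\mathcal L(V_i\cup\{a\})$. After $O(r^2)$ such steps we have $\mathcal L([r])$. ∎

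## S3 Proof of Theorems 3 and 4

### S3.1 Proof of Theorem 3

The law of $Y$ does not depend on the number of available nodes, provided it is at least $q$. Applying Lemma 1 with exactly $q$ nodes gives
$$r^2\tau_n^2/q\le v_q\le\operatorname{var}(Y)\lesssim\rho^{2s}/m.\tag{S.5}$$
For $j\ge q$, we have $\binom qu/\binom ju\le(q/j)^u$. Together with (1) and (D1), this gives
$$v_j\lesssim\frac{\rho^{2s}}j,\qquad0\le v_j-\frac{r^2\tau_n^2}j\lesssim\frac{\rho^{2s}m}{j^2}.\tag{S.6}$$

Given $A$, the runs are i.i.d. with mean $\hat T_n$. Hence
$$E(\tilde T_n-\hat T_n)^2\le\frac{\operatorname{var}(Y)}N\lesssim\frac{\rho^{2s}}{Nm}\le\frac{\rho^{2s}}{t\rho}.$$
Adding $v_n$ gives the second bound. The expected time is $O(Nm/\rho)=O(t)$. ∎

### S3.2 Proof of Theorem 4

We use the two-point method. If two parameters differ by $\delta$ and the laws of the output are within total variation distance $1/2$, then the maximum squared risk is $\gtrsim\delta^2$. By Pinsker's inequality, a small Kullback–Leibler divergence suffices. Below, $c_1$ is a small constant.

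**Part (a).** Let $w(x,y)=\varphi(x)\varphi(y)$, where $\varphi$ takes the values $1-u,1,1+u$ on sets of measure $p,1-2p,p$. Take $(u,p)\in[1/4,1/2]\times[1/8,1/4]$. Then $\theta_n/\rho^s$ is a polynomial in $(u,p,\rho)$, whose value at $\rho=0$ is
$$\alpha\prod_{a=1}^r\left[1+p\{(1+u)^{\deg a}+(1-u)^{\deg a}-2\}\right].$$
Some role has degree at least two. For small $\rho$, the partial derivatives in $u$ and $p$ are therefore bounded below by a positive constant.

First change $p$ by $c_1/\sqrt n$. The divergence between the laws of $(\varphi(X_i))_{i\le n}$ is $O(c_1^2)$, and so is the divergence between the laws of $A$. This gives the term $1/n$.

Next change $u$ by $\varepsilon=c_1/\sqrt{t\rho}$, and reveal all the $X_i$ to the algorithm. Each new lookup compares two Bernoulli means of order $\rho$ that differ by $O(\rho\varepsilon)$. It contributes divergence $O(\rho\varepsilon^2)$. By the chain rule, the total is $O(t\rho\varepsilon^2)=O(c_1^2)$. This gives the term $1/(t\rho)$.

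**Part (b).** Let $w=1+\lambda\chi(x)\chi(y)$, where $\chi=\pm1$ on the two halves of $[0,1]$ and $\lambda\in[1/4,1/2]$. Call $\chi(X_i)$ the sign of node $i$.

At $\rho=0$, the polynomial $\theta_n/\rho^s$ equals $\alpha\sum_F\lambda^{|F|}$, summed over edge sets $F$ of $R$ with all degrees even. Since $R$ contains a cycle, its derivative in $\lambda$ is bounded below for small $\rho$. Change $\lambda$ by $\varepsilon=c_1/\sqrt{t\rho}$. Halt the algorithm after $100t$ queries, which changes its output with probability at most $1/100$.

We first idealize the oracle. A random neighbor of $i$ can be generated by proposing uniform nodes until one is adjacent to $i$. An untouched proposal is accepted with probability exactly $\rho$. If accepted, it has the sign of $i$ with probability $(1+\lambda)/2$. The ideal oracle treats every proposal as untouched, and returns a new node with this sign law under a uniform unused label.

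The two oracles can be coupled until a proposal repeats a touched label or the algorithm names a rejected proposal. In the ideal experiment, the number of proposals has second moment $O(t^2/\rho^2)$, and the rejected labels are independent of the transcript. The coupling therefore fails with probability $O\{t^2/(\rho^2n)\}=O(c_0^2)$.

In the ideal experiment, the neighbor requests form a forest. The signs form a Markov chain on each tree, with correlation $\lambda$ along each edge. Lookups of forest edges or of repeated pairs are uninformative. For any other lookup, write $A_{ij}=P_{ij}Q_{ij}$, where $P_{ij}\sim\mathrm{Bernoulli}(2\rho)$ is independent of everything else and $Q_{ij}\sim\mathrm{Bernoulli}\{w(X_i,X_j)/2\}$.

Reveal $P_{ij}$. If it equals one, reveal the signs of $i$ and $j$, and then $Q_{ij}$. Before revealing the sign of $i$ or $j$, reveal the sign of its nearest point in the subtree spanned by the already revealed nodes of its tree, if there are any. All branch points of these subtrees are then revealed.

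By the Markov property, each newly revealed sign $y$ depends on at most two earlier signs $y',y''$, at distances $l',l''\ge1$. Its conditional law is proportional to
$$(1+\lambda^{l'}yy')(1+\lambda^{l''}yy''),$$
with absent factors omitted. These probabilities are bounded away from zero and are Lipschitz in $\lambda$, uniformly in the distances.

Each event $P_{ij}=1$ thus reveals at most five bits, each contributing divergence $O(\varepsilon^2)$. All other observations have conditional laws free of $\lambda$. The total divergence is $O(t\rho\varepsilon^2)=O(c_1^2)$. This gives the term $1/(t\rho)$, which dominates $1/n$ in the stated range. ∎

## S4 Proof of Theorem 5

Call a subgraph *found* if all its edges have been looked up and are present.

**Lemma S1.** *For any algorithm with at most $t$ expected lookups, there is a random node set $\mathcal C$ that meets every found copy of $R$ and satisfies $E|\mathcal C|\lesssim t\rho^\gamma$.*

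*Proof.* We may assume that no lookup is repeated. Given the past, each lookup finds an edge with probability at most $C\rho$. Let $T$ be the number of lookups and $M$ the number of edges found, so that $EM\le C\rho t$. It suffices to meet all found $g$-cycles, or all found $\kappa$-cliques.

*Cycles.* Put $\ell=\lceil\rho^{-1/(g-1)}\rceil$. Place in $\mathcal C$ all nodes with at least $\ell$ found edges. There are at most $2M/\ell$ of them.

Build a graph $\Gamma$ by keeping each found edge whose endpoints both had fewer than $\ell$ found edges beforehand. Its maximum degree is at most $\ell$, so it contains at most $2M\ell^{g-2}$ paths with $g-1$ edges. This also bounds the number of lookups made between nodes already joined by such a path. Whenever one of these lookups succeeds, add one of its endpoints to $\mathcal C$.

Now $\mathcal C$ meets every found $g$-cycle, and
$$E|\mathcal C|\lesssim t\rho/\ell+t\rho^2\ell^{g-2}\lesssim t\rho^{g/(g-1)}.$$

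*Cliques.* Suppose $\kappa\ge3$. Put $\gamma'=(\lceil\kappa/2\rceil+1)/2$ and $\ell=\lceil\rho^{-\gamma'}\rceil$. Place in $\mathcal C$ the nodes involved in more than $\ell$ lookups. There are at most $2T/\ell$ of them. We count the found $\kappa$-cliques that avoid these nodes.

Insert the edges of such a clique in lookup order. The edges that merge two components form a spanning tree. Trace back from the last merge, always entering a largest part. This gives components $K_1\subset\dots\subset K_p$, where $K_1$ is an edge and $K_p$ is the whole clique. Each difference $W_i=K_i\setminus K_{i-1}$ has at most $\lfloor\kappa/2\rfloor$ nodes.

Encode the clique by the time $u$ at which $K_1$ was looked up, the shape of the spanning tree rooted at that edge, and one rank for each other node. This rank is the position of the node's tree edge among the lookups at its parent. There are $O(\ell^{\kappa-2})$ codes for each $u$, and each code describes at most one clique.

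For a fixed code, call a node *identified* once the root lookup and all lookups on its tree path have been requested. All nodes of $K_i$ are identified when the merge forming $K_i$ is requested. So every clique edge not inside some $W_i$ has both endpoints identified when it is requested. The number of these edges is at least
$$\binom\kappa2-\sum_i\binom{|W_i|}2\ge\binom\kappa2-\frac{(\kappa-1)(\lfloor\kappa/2\rfloor-1)}2=(\kappa-1)\gamma'.$$

For a fixed code, at most $\binom\kappa2$ lookups have both endpoints identified. They occur at time $u$ or later, and each is recognized before its answer arrives. The code therefore describes a found clique with probability $O\{\rho^{(\kappa-1)\gamma'}P(T\ge u)\}$.

Summing over codes, the expected number of remaining cliques is $O(t\ell^{\kappa-2}\rho^{(\kappa-1)\gamma'})=O(t\rho^{\gamma'})$. Add one node of each to $\mathcal C$. ∎

*Proof of Theorem 5.* We have $0\le E\{H(A_{[r]})\mid X_1\}\lesssim\rho^s$, so $\tau_n^2\lesssim\rho^s\theta_n$. Assumption 1 then gives $\theta_n\asymp\tau_n\asymp\rho^s$.

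By the Hoeffding decomposition, $\operatorname{cov}\{H(A_S),H(A_{S'})\}$ is zero for disjoint sets and at least $\tau_n^2$ otherwise. For intersecting sets, it follows that
$$E\{H(A_S)H(A_{S'})\}\lesssim\operatorname{cov}\{H(A_S),H(A_{S'})\}.$$
Put $\check T_i=\sum_{S\ni i}\beta_SH(A_S)$. Since the weights are nonnegative,
$$\sum_iE\check T_i^2\lesssim E\operatorname{var}(\check T\mid\beta)\le\operatorname{var}(\check T).$$
Nonnegativity also gives $\check T\le\sum_{i\in\mathcal C}\check T_i$, because every copy that is counted has been found. By Cauchy–Schwarz and Lemma S1,
$$\theta_n^2=(E\check T)^2\le E|\mathcal C|\sum_iE\check T_i^2\lesssim t\rho^\gamma\operatorname{var}(\check T).\qquad∎$$

## S5 Proof of Theorem 6 and Corollary 7

*Proof of Theorem 6.* The $Z_i$ are i.i.d. with mean $\theta_n$ and variance
$$V=v_{n'}+\{\operatorname{var}(Y)-v_{n'}\}/N.$$
We have $\operatorname{var}(\tilde T_n)=V/G$ and $n-G<Gn'\le n$. The variance statement now follows from (S.5), (S.6) and Assumption 1. These also give
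$$V\ge\max\{v_{n'},\operatorname{var}(Y)/N\}\gtrsim\rho^{2s}\left(\frac1{n'}+\frac1{Nm}\right).\tag{S.7}$$

Let $\hat T'$ be the full count in the first group. Use one random permutation of that group to perform $\lfloor n'/q\rfloor$ runs on disjoint nodes. These runs are independent, and their average has conditional mean $\hat T'$ given $A$.

The average of $j$ centered i.i.d. variables has fourth moment at most $3/j^2$ times that of one variable. Jensen's inequality and Lemma 1 therefore give
$$\|\hat T'-\theta_n\|_4\lesssim\rho^s/\sqrt{n'}.$$
The same moment inequality, applied conditionally on $A$ to the $N$ runs in $Z_1$, gives
$$\|Z_1-\hat T'\|_4\lesssim\rho^s/\sqrt{Nm}.$$
By (S.7), $E(Z_1-\theta_n)^4\lesssim V^2$, uniformly in $N$.

The Berry–Esseen theorem now places the law of $\tilde T_n-\theta_n$ within Kolmogorov distance $O(G^{-1/2})$ of $\mathcal N(0,V/G)$. The fourth-moment bound also yields
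$$\frac1G\sum_i(Z_i-\tilde T_n)^2=V\{1+O_P(G^{-1/2})\},\qquad\frac1G\sum_i|Z_i-\tilde T_n|^3=O_P(V^{3/2}).$$
A conditional application of Berry–Esseen places the bootstrap law within $O_P(G^{-1/2})$ of the same normal law. ∎

*Proof of Corollary 7.* Let $G\to\infty$ slowly, with $G^3\le\omega_n$. If $m\le n/G^2$ and $N=\lceil n/m\rceil$, Theorem 6 applies for large $n$ and gives $\operatorname{var}(\tilde T_n)/\sigma_n^2\to1$. The intervals are then efficient.

For (a), use the standard design. Since $m=o(n)$, we may take $G^2\le n/m$. The expected time is $O(GNm/\rho)=O(Gn/\rho)$.

For (b), the smallest admissible $d$ has $d^r\asymp\rho^{-r/(r-1)}=o(n)$. For slowly growing $G$, we may therefore choose the largest admissible $d$ with $d^r\le n/G^2$. If this is the largest admissible value overall, the time is $O(Gn/\rho)$ as in (a). Otherwise $m=d^r\asymp n/G^2$, and Proposition 2(b) gives time $O(GNk^2d^2)=O(G^3n^{2/r}/\rho^2)$. ∎
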